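\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assm}{Assumption}

\newcommand{\RCW}{\mathrm{RCW}}
\newcommand{\DCW}{\mathrm{DCW}}
\newcommand{\RSG}{\mathrm{RSG}}
\newcommand{\DSG}{\mathrm{DSG}}
\newcommand{\R}{\mathbb R}
\newcommand{\KK}{\mathbf K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Range of Spectral Gaps for Random and Deterministic Scans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
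\maketitle

\begin{abstract}
A component-wise Markov chain can visit its $d$ blocks at random or in a fixed order. We ask which pairs of $L^2$ spectral gaps these two rules can produce.

For Gibbs samplers we determine the closure of the set of attainable pairs for every $d$. Its two curved boundaries are given in closed form by theta and elliptic functions, and every interior point is attained. For general updates satisfying the global block-wise contraction condition, we find the smallest possible deterministic-scan gap as a function of the random-scan Gibbs gap, for every value of the contraction parameter. We also strictly improve Kwon's lower bound on the random-scan gap whenever the deterministic-scan gap lies in $(0,1)$, by an inequality that holds without the contraction condition. As a by-product, we solve Feshchenko's extremal problem for products of $d$ projections when the Friedrichs number is at least $(d-2)/(2d-2)$.
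\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Pi$ be a distribution on a product of $d\geq2$ spaces. A component-wise Markov chain Monte Carlo algorithm samples from $\Pi$ by moving one block at a time. A Gibbs sampler redraws the block from its full conditional distribution, while Metropolis-within-Gibbs applies a kernel that is reversible for that distribution. The block may be picked uniformly at each step (random scan), or the blocks may be visited in a fixed order (deterministic scan). We compare these rules through the $L^2(\Pi)$ norm gap $\eta_K=1-\|K-\Pi\|$ of a kernel $K$.

For Gibbs samplers, the two gaps are positive together \cite{CLM} and are polynomially related \cite{GM}. Two-block samplers admit an exact comparison \cite{QJ}. Since Gibbs updates are orthogonal projections, quantum union bounds \cite{Gao,OV} and the detectability lemma \cite{AAV} give estimates in opposite directions. Sharper estimates are available under additional information, such as a sparse commutation graph \cite{AAV,BR} or, for the Kaczmarz method, the correlations between rows \cite{YD}. Feshchenko \cite{Fesh} asked for the largest norm of a product of $d$ projections given the norm of their sum. For general $d$ he found its first-order behavior at small gaps and its value for nearly orthogonal subspaces. He solved the case $d=3$ and left $d\geq4$ open. General reversible updates were compared by Kwon, Jones and Qin \cite{KJQ}, whose bounds were sharpened by Kwon \cite{Kwon}.

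To state Kwon's results, let $P_j$ be the Gibbs update of block $j\in[d]=\{1,\ldots,d\}$, and let $K_j$ be a reversible update of that block. Put
\[
P_{\RCW}=\frac1d\sum_jK_j,\quad P_{\DCW}=K_d\cdots K_1,\quad
P_{\RSG}=\frac1d\sum_jP_j,\quad P_{\DSG}=P_d\cdots P_1,
\]
and denote the gaps by $\eta_{\RCW},\eta_{\DCW},\eta_{\RSG},\eta_{\DSG}$. Counted in component updates, the two scans have costs $\eta_{\RCW}^{-1}$ and $d\eta_{\DCW}^{-1}$.

\begin{assm}[Global block-wise contraction \cite{KJQ}]\label{assm}
For some $\lambda_0\in[0,1)$, we have $\|K_j-P_j\|\leq\lambda_0$ for all $j\in[d]$.
\end{assm}

Under this assumption, Theorems~1.1 and~1.2 of \cite{Kwon} give
\begin{align}
\eta_{\RCW}&\geq\frac{1-\lambda_0}{d}\,\frac{\eta_{\DCW}}{2-\eta_{\DCW}},\label{eq:kwon1}\\
\eta_{\DCW}&\geq\frac{1-\lambda_0}{2\{2/d+(1+\lambda_0)^2(d-1)\}}\,\eta_{\RCW}.\label{eq:kwon2}
\end{align}
Kwon shows that \eqref{eq:kwon1} is attained by Gibbs samplers on product targets, and in a limit where $d\to\infty$ and the gaps vanish. He also shows that \eqref{eq:kwon2} has the right order. This leaves open which gaps can occur for a given $d$. Our first theorem answers that question for Gibbs samplers.

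For a modulus $k\in(0,1)$, let $k'=\sqrt{1-k^2}$, let $\KK$ be the complete elliptic integral of the first kind, and let $q$ be the nome. Write $\sn,\cn,\dn$ for the Jacobi functions, $Z$ for the Jacobi zeta function, and $\vartheta_3(x)=\sum_{n\in\mathbb Z}q^{n^2}e^{2inx}$. For $m\in\{1,d-1\}$, define
\begin{equation}\label{eq:curves}
\rho(k)=\left\{\frac{\vartheta_3(\pi/d)}{\vartheta_3(0)}\right\}^{d},
\qquad
\zeta_m(k)=\frac{Z(a)\cn a}{\sn a\,\dn a},
\qquad a=\frac{m\KK}{d}.
\end{equation}
The product formula $\vartheta_3(x)/\vartheta_3(0)=\prod_{n\geq1}\{1-4q^{2n-1}(1+q^{2n-1})^{-2}\sin^2x\}$ shows that $\rho$ decreases strictly from $1$ to $0$.

\begin{theorem}\label{thm:gibbs}
Let $d\geq2$ and $k\in(0,1)$. Every $d$-block Gibbs sampler with $\eta_{\DSG}=1-\rho(k)$ satisfies
\begin{equation}\label{eq:region}
\zeta_{d-1}(k)\leq\eta_{\RSG}\leq\min\{\zeta_1(k),1/d\}.
\end{equation}
Conversely, $\zeta_{d-1}(k)<1/d$, and for each $\eta\in[\zeta_{d-1}(k),\zeta_1(k)]$ with $\eta<1/d$ there is a $d$-block Gibbs sampler with $\eta_{\RSG}=\eta$ and $\eta_{\DSG}=1-\rho(k)$.
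\end{theorem}

Thus \eqref{eq:region} is the best possible form of both \eqref{eq:kwon1} and \eqref{eq:kwon2} at $\lambda_0=0$, for every $d$ and every size of the gap. For example, with $d=3$ and $\gamma=3\eta_{\RSG}\leq1$ it reads
\begin{equation}\label{eq:three}
\gamma/2\leq\eta_{\DSG}\leq\gamma(3-\gamma)/2,
\end{equation}
whereas \eqref{eq:kwon1} and \eqref{eq:kwon2} give $\gamma/16\leq\eta_{\DSG}\leq2\gamma/(1+\gamma)$. The left inequality in \eqref{eq:three} agrees with Feshchenko's formula for three projections.

The second theorem strengthens \eqref{eq:kwon1} for general updates. For $\lambda\in[0,1]$ and $\kappa\geq0$, let $\Lambda_\lambda(\kappa)$ be the largest eigenvalue of the $d\times d$ matrix
\begin{equation}\label{eq:H}
H_{ij}=\kappa(1+\lambda)\lambda^{2d-i-j}+
\begin{cases}1,&i=j,\\ \frac12(1+\lambda)\lambda^{|i-j|-1},&i\neq j,\end{cases}
\end{equation}
where $0^0=1$.

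\begin{theorem}\label{thm:DtoR}
Suppose $K_j\succeq-\lambda I$ for all $j$, where $\lambda\in[0,1]$. Then
\begin{equation}\label{eq:DtoR}
\eta_{\RCW}\geq\sup_{\kappa\geq0}\frac{\eta_{\DCW}+\kappa\eta_{\DCW}^2}{d\,\Lambda_\lambda(\kappa)}.
\end{equation}
If $\lambda<1$ and $0<\eta_{\DCW}<1$, the right side strictly exceeds that of \eqref{eq:kwon1} with $\lambda_0=\lambda$.
\end{theorem}

The hypothesis holds with $\lambda=\lambda_0$ under Assumption~\ref{assm}, and it always holds with $\lambda=1$. Taking $\kappa=0$ bounds the ratio of random-scan to deterministic-scan cost by $\Lambda_\lambda(0)\leq d$. In contrast, the bound $2/(1-\lambda_0)$ given by \eqref{eq:kwon1} diverges as $\lambda_0\to1$.

In the direction of \eqref{eq:kwon2}, we obtain the exact answer for every contraction parameter. With $a$ as in \eqref{eq:curves}, consider the lines through the origin of $\R^2$ at angles
\begin{equation}\label{eq:angles}
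\theta_j=\arctan\Bigl\{\frac{k}{k'}\cn a\,\cn\bigl((2j-1)a\bigr)\Bigr\}.
\end{equation}
Given $\zeta\in(0,1/d)$, take $m=1$ and the smallest $k$ with $\zeta_1(k)=\zeta$, which exists by Proposition~\ref{prop:elliptic}. With $E_j$ the orthogonal projection onto the $j$th line, set
\[
\Psi_\lambda(\zeta)=1-\|A_d\cdots A_1\|,\qquad A_j=E_j-\lambda(I-E_j).
\]

\begin{theorem}\label{thm:RtoD}
Suppose Assumption~\ref{assm} holds, and let $\zeta\in(0,1/d)$. If $\eta_{\RSG}\geq\zeta$, and in particular if $\eta_{\RCW}\geq(1+\lambda_0)\zeta$, then
\begin{equation}\label{eq:RtoD}
\eta_{\DCW}\geq\Psi_{\lambda_0}(\zeta).
\end{equation}
For all $d$, $\lambda_0$ and $\zeta$, equality holds for some sampler with $\eta_{\RSG}=\zeta$. If $(1+\lambda_0)\zeta<\min\{1/d,(1-\lambda_0)^2/2\}$, this sampler can be chosen to have $\eta_{\RCW}=(1+\lambda_0)\zeta$ as well.
\end{theorem}

The proof of \eqref{eq:kwon2} in \cite{Kwon} applies to the matrices $A_j$, so \eqref{eq:RtoD} implies \eqref{eq:kwon2}. To indicate the size of the gain, we record that
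\begin{equation}\label{eq:slope}
\lim_{\zeta\to0}\frac{\Psi_\lambda(\zeta)}{(1+\lambda)\zeta}
=\frac{d(1-\lambda)\{1-\cos(\pi/d)\}}{1+\lambda^2+2\lambda\cos(\pi/d)}.
\end{equation}
As $d\to\infty$, this is asymptotic to $\pi^2$ times the coefficient in \eqref{eq:kwon2}.

The exact bounds are proved by reducing an arbitrary sweep to lines in the plane, solving the planar problem, and realizing its solution by a sampler. Several tools come from elsewhere. The recurrence satisfied by \eqref{eq:angles} is that of the integrable discrete elastica, whose Lax representation \cite{BS} and elliptic solutions \cite{elastica} are known. Pendulum extremals also arise in a related continuous-time problem \cite{CMP}. Encoding a product of $2\times2$ matrices by a bounded polynomial is familiar from Floquet theory and quantum signal processing \cite{LYC}, and we compare such polynomials by Chebyshev's alternation argument.

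Section~\ref{sec:setup} fixes notation. Section~\ref{sec:gibbs} introduces the extremal examples and proves Theorem~\ref{thm:gibbs}. Section~\ref{sec:mwg} establishes the equality cases of Theorem~\ref{thm:RtoD}, and Section~\ref{sec:general} proves the two general inequalities. Section~\ref{sec:discussion} describes what remains open. The appendices contain the planar calculations and the construction of the targets.

\section{Notation and setting}\label{sec:setup}

We work in the setting of \cite{KJQ,Kwon}. The blocks take values in Polish spaces, and the real space $L_0^2(\Pi)$ of centered square-integrable functions is nonzero. The operator $P_j$ is conditional expectation given the other blocks $x_{-j}$. The kernel $K_j$ fixes $x_{-j}$ and is reversible for the full conditional distribution. It is therefore a self-adjoint contraction with $K_jP_j=P_jK_j=P_j$. We regard these operators as acting on $L_0^2(\Pi)$, and write $\preceq$ for the order of quadratic forms.

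Assumption~\ref{assm} gives $I-K_j\preceq(1+\lambda_0)(I-P_j)$. A centered function of a single block is fixed by $d-1$ of the Gibbs updates. Hence
\begin{equation}\label{eq:basic}
\eta_{\RCW}\leq(1+\lambda_0)\eta_{\RSG},\qquad \eta_{\RSG}\leq1/d.
\end{equation}
If $w_j$ is a unit vector in the range of $P_j$, the projection onto $w_j$ is dominated by $P_j$. As in \cite{Fesh}, it follows that
\begin{equation}\label{eq:gram}
\bigl(\ip{w_i}{w_j}\bigr)_{i,j\in[d]}\preceq\Bigl\|\sum_jP_j\Bigr\|\,I,
\qquad\text{where }\Bigl\|\sum_jP_j\Bigr\|=d(1-\eta_{\RSG}).
\end{equation}

A \emph{planar system} is a list of rank-one orthogonal projections $E_1,\ldots,E_d$ on $\R^2$. If the lines have angles $\theta_j$, we put $\Delta_j=\theta_{j+1}-\theta_j$, so that $\|E_d\cdots E_1\|=\prod_{j=1}^{d-1}|\cos\Delta_j|$. Throughout, $A_j=E_j-\lambda(I-E_j)$ and $R=\diag(1,-1)$.

\section{Gibbs samplers}\label{sec:gibbs}

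\subsection{Two elliptic examples}

We call \eqref{eq:angles} the \emph{elliptic system} of mode $m$ and modulus $k$. The formula defines $\theta_j$ for all integers $j$, and gives $\Delta_0=\Delta_d=0$. The next two propositions are proved in Appendix~\ref{app:planar}.

\begin{proposition}\label{prop:elliptic}
For the elliptic system of mode $m\in\{1,d-1\}$, all $\cos\Delta_j$ are positive, and there is $\mu>0$ such that
\begin{equation}\label{eq:pendulum}
\tan\Delta_j-\tan\Delta_{j-1}=-\mu\sin2\theta_j,\qquad j\in[d].
\end{equation}
Moreover,
\[
\|E_d\cdots E_1\|=\rho(k),\qquad \frac1d\sum_jE_j=\diag\bigl(1-\zeta_m(k),\zeta_m(k)\bigr).
\]
The function $\zeta_m$ is positive and continuous, with limits $0$ as $k\to0$ and $1-m/d$ as $k\to1$.
\end{proposition}

\begin{proposition}\label{prop:planar}
Let $k\in(0,1)$, $\zeta\in(0,1/d)$ and $\lambda\in[0,1)$. Then $\zeta_{d-1}(k)<1/d$, and every planar system has the following properties.
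\begin{enumerate}
\item[(a)] If $\|\sum_jE_j\|>d\{1-\zeta_{d-1}(k)\}$, then $\|E_d\cdots E_1\|>\rho(k)$.
\item[(b)] If $\|\sum_jE_j\|\leq d(1-\zeta)$, then $\|A_d\cdots A_1\|\leq1-\Psi_\lambda(\zeta)$.
\end{enumerate}
\end{proposition}

Let $d=3$ and $\gamma=3\zeta_m$. Mode $1$ has angles $(\alpha,0,-\alpha)$, so $\rho=\cos^2\alpha=1-\gamma/2$. Mode $2$ has $\theta_1=\theta_3$, so $(3-2\gamma)^2=|\sum_je^{2i\theta_j}|^2=1+8\rho$. These are the curves in \eqref{eq:three}.

\subsection{Targets with prescribed gaps}

The updates of a Gibbs sampler are not arbitrary projections, as the bound $\eta_{\RSG}\leq1/d$ shows. Below this threshold, however, the gaps of a finite-dimensional system can be reproduced exactly. The construction is given in Appendix~\ref{app:target}.

\begin{proposition}\label{prop:realize}
Let $E_1,\ldots,E_d$ be orthogonal projections whose ranges span $\R^n$, and let $\lambda\in[0,1)$. Suppose $\|\sum_jE_j\|>d-1$ and $A_d\cdots A_1\neq0$. There are a $d$-block target and reversible updates with $\|K_j-P_j\|\leq\lambda$ such that
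\[
\eta_{\RSG}=1-\frac1d\Bigl\|\sum_jE_j\Bigr\|,\qquad \eta_{\DCW}=1-\|A_d\cdots A_1\|.
\]
If also $\|\sum_jA_j\|>d-1$ and $\|\sum_jA_j^{\otimes\ell}\|\leq\|\sum_jA_j\|$ for all $\ell\geq2$, one can require in addition that $\eta_{\RCW}=1-\|\sum_jA_j\|/d$.
\end{proposition}

\subsection{The attainable region}

The first lemma reduces the lower bound in \eqref{eq:region} to the plane. Its one-step estimate is that of \cite[Lemma~2.1]{OV}, where alternating lines serve as an example. By regrouping the steps of a sweep, we show that such lines are the worst case.

\begin{lemma}\label{lem:fast}
Let $f$ be a unit vector with $\gamma=\sum_j\|(I-P_j)f\|^2<1$. There is a planar system with $\|\sum_jE_j\|\geq d-\gamma$ and $\|E_d\cdots E_1\|\leq\|P_d\cdots P_1\|$.
\end{lemma}

\begin{proof}
Put $u_1=P_1f/\|P_1f\|$ and $u_j=P_ju_{j-1}$, so that $\|u_d\|\leq\|P_d\cdots P_1\|$. For $j\in[d]$, define
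\[
N(j)=\|u_j\|^2,\qquad r(j)=\ip{f}{u_j},\qquad g(j)=\sum_{i\leq j}\|(I-P_i)f\|^2,
\]
and let $g(0)=0$. Interpolate linearly between integers. For $\tau>d$, keep $r$ and $g$ constant and let $N(\tau)=N(d)-(\tau-d)$. Set
\[
X(\sigma,\tau)=\begin{pmatrix}N(\tau)&r(\tau)\\ r(\tau)&1-g(\tau)+g(\sigma)\end{pmatrix},\quad
Y(\sigma,\tau)=\begin{pmatrix}N(\sigma)-N(\tau)&r(\sigma)-r(\tau)\\ r(\sigma)-r(\tau)&g(\tau)-g(\sigma)\end{pmatrix}.
\]
The matrix $X(j-1,j)$ is the Gram matrix of $u_j$ and $P_jf$, and it is singular for $j=1$. For $j\geq2$, the matrix $Y(j-1,j)$ is the Gram matrix of $(I-P_j)u_{j-1}$ and $(I-P_j)f$. By additivity, $Y(\sigma,\tau)\succeq0$ whenever $1\leq\sigma\leq\tau$.

Let $\tau_0=0$ and $\tau_1=1$. For $2\leq j\leq d$, let $\tau_j$ be the largest $\tau\geq\tau_{j-1}$ with $X(\tau_{j-1},\tau)\succeq0$. It exists because $X(\tau_{j-1},\tau_{j-1})\succeq X(\tau_{j-2},\tau_{j-1})\succeq0$ and $N$ is eventually negative. By maximality, $X(\tau_{j-1},\tau_j)$ is singular. Also $\tau_j\geq j$ by induction, since $j-1\leq\tau_{j-1}<j$ implies $X(\tau_{j-1},j)\succeq X(j-1,j)\succeq0$.

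Define $\beta_j\in[0,\pi/2)$ by $\sin^2\beta_j=g(\tau_j)-g(\tau_{j-1})$, and put $n_j=N(\tau_j)^{1/2}$. Then $\sum_j\sin^2\beta_j=\gamma<1$, so $\beta_{j-1}+\beta_j<\pi/2$. Singularity gives $|r(\tau_j)|=n_j\cos\beta_j$. If $n_{j-1}>0$, write $n_j=n_{j-1}\cos\delta$ with $\delta\in[0,\pi/2]$. From $Y(\tau_{j-1},\tau_j)\succeq0$ we get
\[
\cos\beta_{j-1}\leq\cos\delta\cos\beta_j+\sin\delta\sin\beta_j=\cos(\delta-\beta_j),
\]
and so $\delta\leq\beta_{j-1}+\beta_j$. Starting from $n_1=1$, this yields
\[
\|u_d\|\geq n_d\geq\prod_{j=2}^d\cos(\beta_{j-1}+\beta_j).
\]
The lines with angles $(-1)^j\beta_j$ have this product norm, and satisfy $\|\sum_jE_j\|\geq\sum_j\cos^2\beta_j=d-\gamma$.
\end{proof}

The upper bound uses Feshchenko's passage to Gram matrices \cite[Theorem~2.1]{Fesh}.

\begin{lemma}\label{lem:slow}
Let $\mu$ be the constant in \eqref{eq:pendulum} for mode $1$ and modulus $k$. Any orthogonal projections $P_1,\ldots,P_d$ with $\|\sum_jP_j\|=t$ satisfy
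\[
\|P_d\cdots P_1\|\leq\rho(k)\exp\bigl[\mu\{t-d+d\zeta_1(k)\}\bigr].
\]
\end{lemma}

\begin{proof}
Let $\theta_j$ be the angles of mode $1$. Define a symmetric tridiagonal matrix by $J_{j,j+1}=1/\cos\Delta_j$ and $J_{jj}=\mu\cos2\theta_j-\nu_j$, where $\nu_j$ is the degree of $j$ in the path $1,\ldots,d$. Put $v_j=(\cos\theta_j,\sin\theta_j)^\top$ and $v_j^\perp=(-\sin\theta_j,\cos\theta_j)^\top$. By \eqref{eq:pendulum} and $\Delta_0=\Delta_d=0$,
\[
\sum_iJ_{ji}v_i=\mu\cos2\theta_j\,v_j-\mu\sin2\theta_j\,v_j^\perp=\mu Rv_j.
\]
Thus $c=(\cos\theta_j)_j$ and $(\sin\theta_j)_j$ are eigenvectors of $J$ with eigenvalues $\mu$ and $-\mu$. The first is positive. The second changes sign once, because $\cn$ decreases on $[0,2\KK]$. For a symmetric tridiagonal matrix with positive off-diagonal entries, the eigenvector of the $i$th largest eigenvalue has exactly $i-1$ sign changes \cite[Chapter~II]{GK}. Hence $J\preceq-\mu I+2\mu cc^\top/\|c\|^2$.

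Let $u_0$ be a unit vector, put $u_j=P_ju_{j-1}$, and suppose $u_d\neq0$. The Gram matrix $G$ of the vectors $u_j/\|u_j\|$, $j\in[d]$, has $G_{j,j+1}=\|u_{j+1}\|/\|u_j\|$. It satisfies $0\preceq G\preceq tI$ by \eqref{eq:gram}, so $\tr(JG)\leq\mu(2t-d)$. Since $\tr J=\mu d(1-2\zeta_1)-2(d-1)$, we obtain
\[
\log\frac{\|u_d\|}{\rho(k)\|u_1\|}
=\sum_{j<d}\log\frac{G_{j,j+1}}{\cos\Delta_j}
\leq\sum_{j<d}\Bigl(\frac{G_{j,j+1}}{\cos\Delta_j}-1\Bigr)
\leq\mu(t-d+d\zeta_1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
The upper bound follows from Lemma~\ref{lem:slow} and \eqref{eq:basic}. Suppose that $\eta_{\RSG}<\zeta_{d-1}(k)$. Then Lemma~\ref{lem:fast} applies with some $\gamma<d\zeta_{d-1}(k)<1$, and the resulting planar system contradicts Proposition~\ref{prop:planar}(a).

For the converse, the limits in Proposition~\ref{prop:elliptic} provide $k_-\leq k\leq k_+$ with $\zeta_1(k_-)=\eta=\zeta_{d-1}(k_+)$. Consider the Gram matrices of the vectors $(\cos\theta_j,\sin\theta_j)$ in these two elliptic systems. Both have unit diagonal and norm $d(1-\eta)$. Their superdiagonals are positive, with products $\rho(k_-)\geq\rho(k)$ and $\rho(k_+)\leq\rho(k)$. Some convex combination therefore has superdiagonal product $\rho(k)$ and norm at most $d(1-\eta)$.

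Represent this combination as the Gram matrix of unit vectors spanning a Euclidean space, and take the projections onto these vectors. Form the direct sum of this system with the elliptic system of mode $d-1$ and modulus $k_+$. The sum of the resulting projections has norm $d(1-\eta)>d-1$, and their product has norm $\rho(k)$. Proposition~\ref{prop:realize} with $\lambda=0$ gives the required sampler.
\end{proof}

\begin{remark}
Feshchenko's function $f_d(c)$ is the supremum of $\|P_d\cdots P_1\|$ over all projections with $\|\sum_jP_j\|\leq1+(d-1)c$ \cite[Section~1.6]{Fesh}. Lemma~\ref{lem:slow} and Proposition~\ref{prop:elliptic} give
\[
f_d\Bigl(1-\frac{d\,\zeta_1(k)}{d-1}\Bigr)=\rho(k)\qquad\text{whenever }\zeta_1(k)\leq\tfrac12.
\]
For $d\geq3$ this determines $f_d$ on $[(d-2)/(2d-2),1)$. The identity $f_4(1/(9c))=f_4(c)/(3c)^3$ for $c\in[1/9,1]$ and the formula $f_4(c)=27c^3$ for $c\leq1/9$ \cite[Theorems~2.5 and~2.3]{Fesh} then determine $f_4$ completely.
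\end{remark}

\section{Metropolis-within-Gibbs algorithms}\label{sec:mwg}

The updates in Proposition~\ref{prop:realize} are built from Gaussian overrelaxation \cite{Adler}, which also drives the sharpness example for \eqref{eq:kwon1} in \cite{Kwon}. They are conditional Metropolis--Hastings updates whose proposals are always accepted.

\begin{proof}[Proof of the equality statements in Theorem~\ref{thm:RtoD}]
Apply Proposition~\ref{prop:realize} with $\lambda=\lambda_0$ to the elliptic system that defines $\Psi_\lambda(\zeta)$. The product $A_d\cdots A_1$ is nonzero, since it is invertible for $\lambda>0$ and has norm $\rho(k)$ for $\lambda=0$. We obtain $\eta_{\RSG}=\zeta$ and $\eta_{\DCW}=\Psi_\lambda(\zeta)$.

Now suppose $\eta=(1+\lambda)\zeta<\min\{1/d,(1-\lambda)^2/2\}$. The matrix $d^{-1}\sum_jA_j=\diag(1-\eta,\eta-\lambda)$ has norm $1-\eta>1-1/d$, so it remains to bound the higher tensor powers. Since $\theta_{d+1-j}=-\theta_j$, the map $X\mapsto d^{-1}\sum_jA_jXA_j$ preserves diagonal matrices. It acts on their entries by the entrywise nonnegative matrix
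\[
C=\begin{pmatrix}1-(1-\lambda)\eta-b&b\\ b&\lambda^2+(1-\lambda)\eta-b\end{pmatrix},
\qquad b=\frac{(1+\lambda)^2}{d}\sum_j\sin^2\theta_j\cos^2\theta_j.
\]
The same symmetry gives $\sin^2\theta_j\leq d\zeta/2\leq1/2$, and hence $b\geq b_0=(1+\lambda)\eta/2$. The matrix $(1-\eta)I-C$ is nondecreasing in $b$ for the order $\preceq$. At $b=b_0$, its first diagonal entry is $(1-\lambda)\eta/2>0$ and its determinant is
\[
\tfrac12\eta\bigl\{(1+\lambda)(1-\lambda)^2-2\eta(1-\lambda+\lambda^2)\bigr\}>0.
\]
Therefore $\|C\|\leq1-\eta$. For independent uniform indices $j_1,\ldots,j_N$ and any $\ell\geq2$,
\[
\Bigl\|\frac1d\sum_jA_j^{\otimes\ell}\Bigr\|^N
\leq\mathbb E\|A_{j_N}\cdots A_{j_1}\|^\ell
\leq\mathbb E\|A_{j_N}\cdots A_{j_1}\|_{\mathrm F}^2
=\mathbf1^\top C^N\mathbf1\leq2(1-\eta)^N,
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Letting $N\to\infty$ verifies the last hypothesis of Proposition~\ref{prop:realize}, and so $\eta_{\RCW}=\eta$.
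\end{proof}

\section{General component-wise algorithms}\label{sec:general}

\subsection{Lower bound for random scan}

\begin{proof}[Proof of Theorem~\ref{thm:DtoR}]
Fix $\kappa\geq0$, and write $\Lambda=\Lambda_\lambda(\kappa)$ and $\Phi(x)=(x+\kappa x^2)/\Lambda$.

\emph{A scalar problem.} For $y\in\R^d$, put $e_0=0$, $e_j=y_j-\lambda e_{j-1}$ and $\mathcal Q(y)=\kappa e_d^2-\sum_jy_je_{j-1}$. After the substitution $y_j\mapsto(-1)^jy_j$, the form $\|y\|^2+(1+\lambda)\mathcal Q(y)$ has matrix \eqref{eq:H}. Fix $\ell>(\Lambda-1)/(1+\lambda)$, so that $\mathcal Q(y)-\ell\|y\|^2$ is negative definite.

Restart the recursion from $e_j=1$, and let $\kappa_j$ be the supremum of $\kappa e_d^2-\sum_{i>j}(y_ie_{i-1}+\ell y_i^2)$ over $y_{j+1},\ldots,y_d$. It is finite because the quadratic part is negative definite. Optimizing one step at a time gives
\[
\kappa_d=\kappa,\qquad\kappa_{j-1}=\varphi(\kappa_j),\qquad
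\varphi(x)=\sup_y\{x(y-\lambda)^2-y-\ell y^2\}.
\]
The function $\varphi$ is nondecreasing. Thus $\kappa_0\geq\cdots\geq\kappa_d$ if $\varphi(\kappa)\geq\kappa$. Otherwise, replace every $\kappa_j$ by $\kappa$. In both cases $\kappa_{j-1}\geq\kappa_j\geq0$ and
\[
\kappa_j(y-\lambda e)^2-ye\leq\kappa_{j-1}e^2+\ell y^2,\qquad e,y\in\R.
\]
Consequently, for $x\in[-\lambda,1]$ and $e,f\in\R$,
\begin{equation}\label{eq:scalar}
\kappa_j\{xe+(1-x)f\}^2-(1-x)fe\leq\kappa_{j-1}e^2+\ell(1+\lambda)(1-x)f^2.
\end{equation}
Indeed, the left side minus the right side is convex in $x$, and the inequality holds at both endpoints.

\emph{The top of the spectrum.} Let $f\in L_0^2(\Pi)$ be a unit vector, and now put $e_j=f-K_j\cdots K_1f$. Then $e_0=0$ and $e_j=K_je_{j-1}+(I-K_j)f$. Represent $K_j$ as a multiplication operator and integrate \eqref{eq:scalar}. This gives
\[
\kappa_j\|e_j\|^2-\kappa_{j-1}\|e_{j-1}\|^2+\ip{f}{e_j-e_{j-1}}\leq\{1+\ell(1+\lambda)\}\ip{f}{(I-K_j)f}.
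\]
Sum over $j$ and let $\ell$ decrease to $(\Lambda-1)/(1+\lambda)$. Since $\|e_d\|\geq\ip{f}{e_d}\geq1-\|K_d\cdots K_1\|$, we obtain
\begin{equation}\label{eq:top}
\sum_j\ip{f}{(I-K_j)f}\geq\Phi\bigl(1-\|K_d\cdots K_1\|\bigr).
\end{equation}
This argument applies to any self-adjoint operators with spectra in $[-\lambda,1]$.

\emph{The bottom of the spectrum.} The operators $K_j'=(1-\lambda)I-K_j$ also have spectra in $[-\lambda,1]$. By telescoping, their product is within $d(1-\lambda)$ of $(-1)^dP_{\DCW}$. Put $\eta=\eta_{\DCW}$ and $\delta=\min\{\eta,d(1-\lambda)\}$. Applying \eqref{eq:top} to the $K_j'$ gives
\[
\sum_j\ip{f}{(I+K_j)f}\geq\delta+\Phi(\eta-\delta)\geq\Phi(\eta).
\]
For the last step, note that $\Phi(\eta)-\Phi(\eta-\delta)=\delta\{1+\kappa(2\eta-\delta)\}/\Lambda$, while $2\eta-\delta\leq\max\{1,2\lambda\}\leq1+\lambda$ and $\Lambda\geq H_{dd}=1+\kappa(1+\lambda)$. The two spectral bounds together prove \eqref{eq:DtoR}.

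\emph{Comparison with \eqref{eq:kwon1}.} Let $\lambda<1$, $\kappa>0$ and $\ell_*=(1+4\lambda\kappa+4\kappa^2)/\{4\kappa(1-\lambda^2)\}$. Completing squares in the scalar problem gives
\[
\ell_*\|y\|^2-\mathcal Q(y)=\kappa(1-\lambda^2)\sum_j\Bigl\{e_{j-1}+\frac{1+2\lambda\kappa}{2\kappa(1-\lambda^2)}\,y_j\Bigr\}^2.
\]
The term at the first nonzero coordinate of $y$ is positive. Hence
\[
\Lambda<1+(1+\lambda)\ell_*=\frac{(1+2\kappa)^2}{4\kappa(1-\lambda)}.
\]
The choice $\kappa=1/\{2(1-\eta)\}$ then yields $\Phi(\eta)>(1-\lambda)\eta/(2-\eta)$.
\end{proof}

\subsection{Lower bound for deterministic scan}

\begin{proof}[Proof of \eqref{eq:RtoD}]
By \eqref{eq:basic}, it suffices to assume $\eta_{\RSG}\geq\zeta$. Write $\lambda=\lambda_0$ and $t=d(1-\zeta)>d-1$. Take a unit vector $u_0\in L_0^2(\Pi)$ and put $u_j=K_ju_{j-1}$. By Proposition~\ref{prop:planar}(b), it is enough to find a planar system with
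\begin{equation}\label{eq:goal}
\Bigl\|\sum_jE_j\Bigr\|\leq t,\qquad\|A_d\cdots A_1\|\geq\|u_d\|.
\end{equation}

Let $p_j=P_ju_{j-1}=P_ju_j$. Assumption~\ref{assm} gives $\|u_j-p_j\|\leq\lambda\|u_{j-1}-p_j\|$. If some $p_j$ vanishes, then $\|u_d\|\leq\lambda$, and $d-1$ equal lines together with one perpendicular line satisfy \eqref{eq:goal}.

Otherwise, put $w_j=p_j/\|p_j\|$, and let $\alpha_j\in[0,\pi/2)$ be the angle between $u_{j-1}$ and $w_j$. Define
\[
h(\alpha)=\arctan(\lambda\tan\alpha),\qquad n(\alpha)=(\cos^2\alpha+\lambda^2\sin^2\alpha)^{1/2}.
\]
The angle between $w_j$ and $u_j$ is at most $h(\alpha_j)$, and $\|u_j\|\leq n(\alpha_j)\|u_{j-1}\|$.

We lay this trajectory out in the plane. For $\tau\in[0,1]$, take lines with angles
\[
\theta_1(\tau)=0,\qquad\theta_{j+1}(\tau)=\theta_j(\tau)+h(\tau\alpha_j)+\tau\alpha_{j+1}.
\]
The matrix $A_j$ sends the unit vector at angle $\theta_j-\tau\alpha_j$ to a vector of length $n(\tau\alpha_j)$ at angle $\theta_j+h(\tau\alpha_j)$. For $j<d$, the latter angle is $\theta_{j+1}-\tau\alpha_{j+1}$. Since $n$ is decreasing, $\|A_d\cdots A_1\|\geq\prod_jn(\tau\alpha_j)\geq\|u_d\|$ for every $\tau$.

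It remains to choose $\tau$. Let $\psi(x)=\cos^2x$ for $|x|\leq\pi/2$ and $\psi(x)=0$ otherwise, and set
\[
T(\tau)=\max_{c\in\R}\sum_j\psi\bigl(\theta_j(\tau)-c\bigr).
\]
This function is continuous, with $T(0)=d$. If $T(\tau)>d-1$, a maximizer $c$ has $|\theta_j-c|<\pi/2$ for all $j$. Stationarity in $c$ then makes $T(\tau)$ an eigenvalue of $\sum_jE_j$. It is the larger one because it exceeds $d/2$.

Suppose $T(1)>t$, and put $c_j=\cos(\theta_j(1)-c)>0$ for a maximizer $c$. By the triangle inequality for angles, the angle between $w_i$ and $w_j$ is at most $|\theta_i(1)-\theta_j(1)|<\pi$. Thus \eqref{eq:gram} gives
\[
t\,T(1)=t\sum_jc_j^2\geq\Bigl\|\sum_jc_jw_j\Bigr\|^2\geq\sum_{i,j}c_ic_j\cos\bigl(\theta_i(1)-\theta_j(1)\bigr)\geq T(1)^2,
\]
a contradiction. Hence $T(\tau)=t$ for some $\tau\in[0,1]$, and the corresponding system satisfies \eqref{eq:goal}.
\end{proof}

\section{Discussion}\label{sec:discussion}

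For Gibbs samplers, Theorem~\ref{thm:gibbs} determines the closure of the attainable set. A sharper comparison must therefore use information beyond $d$ and the gaps. We have not classified which points on the edge $\eta_{\RSG}=1/d$ are attained. Our extremal targets are artificial and in general singular, so restricted classes of targets may obey better bounds.

The same lines are extremal in Theorem~\ref{thm:RtoD} for every $\lambda_0$. Its bound in terms of $\eta_{\RSG}$ does not use reversibility of the $K_j$. Its bound in terms of $\eta_{\RCW}$ is shown to be attained only in the stated range. We do not claim that Theorem~\ref{thm:DtoR} is optimal, and we leave open the exact lower bound on $\eta_{\RCW}$ as a function of $\eta_{\DCW}$ when $\lambda_0>0$.

All the results concern the norm of one sweep. The asymptotic rate over many sweeps can be faster than this norm indicates.

\appendix

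\section{The planar sweep}\label{app:planar}

\subsection{Elliptic identities}

We prove Proposition~\ref{prop:elliptic}, using standard formulas from \cite[Chapters~XXI and~XXII]{WW}. Put
\[
y(u)=\frac{k}{k'}\cn a\,\cn u,\qquad D(u)=1-k^2\sn^2a\,\sn^2u,\qquad b=D(a)\dn 2a>0,
\]
and write $\sd=\sn/\dn$. The addition formulas give
\begin{align}
k'^2\{1+y(u)^2\}&=D(u)\dn(u+a)\dn(u-a),\label{eq:id1}\\
k'^2\{1+y(u+a)y(u-a)\}&=b\,\dn^2u/D(u),\label{eq:id2}\\
y(u+a)-y(u-a)&=-2(k/k')\sn a\,\cn a\,\dn a\,\sn u\,\dn u/D(u),\label{eq:id3}\\
\sd(u+a)-\sd(u-a)&=\frac{2\sn a\,\dn a\,\cn u}{D(u)\dn(u+a)\dn(u-a)}.\label{eq:id4}
\end{align}
Since $\tan\theta_j=y((2j-1)a)$, equations \eqref{eq:id2} and \eqref{eq:id3} show that $\cos\Delta_j>0$ and
\[
\tan\Delta_j=-2kk'b^{-1}\sn a\,\cn a\,\dn a\,\sd(2ja).
\]
Equations \eqref{eq:id4} and \eqref{eq:id1} then give \eqref{eq:pendulum} with $\mu=2\sn^2a\,\dn^2a/b$.

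The sequence $\theta_j$ has period $2d$ and satisfies $\theta_{1-j}=\theta_j$. By \eqref{eq:id1} and \eqref{eq:id2},
\[
\|E_d\cdots E_1\|^2=\prod_{j=1}^{2d}\cos\Delta_j
=\prod_{j=1}^{2d}\frac{1+\tan\theta_j\tan\theta_{j+1}}{1+\tan^2\theta_j}
=\frac{b^{2d}}{\prod_{i=1}^{4d}D(ia)}.
\]
Let $\Theta(u)=\vartheta_4(\pi u/(2\KK))$, which has period $2\KK$. Jacobi's identity
\[
D(u)=\frac{\Theta(0)^2\,\Theta(u+a)\,\Theta(u-a)}{\Theta(a)^2\,\Theta(u)^2}
\]
gives $\prod_{i=1}^{4d}D(ia)=\{\Theta(0)/\Theta(a)\}^{8d}$ and $b=\dn(2a)\Theta(2a)\Theta(0)^3/\Theta(a)^4$. Hence
\[
\|E_d\cdots E_1\|=\Bigl\{\frac{\dn(2a)\,\Theta(2a)}{\Theta(0)}\Bigr\}^d=\Bigl\{\frac{\vartheta_3(m\pi/d)}{\vartheta_3(0)}\Bigr\}^d=\rho(k),
\]
because $\vartheta_3$ is even with period $\pi$.

Summing \eqref{eq:pendulum} gives $\sum_j\sin2\theta_j=0$, so $\sum_jE_j$ is diagonal. The addition formula for $Z$ and the identity $\sn(u+\KK)=\cn u/\dn u$ give
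\[
Z(u+\KK+a)-Z(u+\KK-a)=2Z(a)-\frac{2\sn a\,\dn a}{\cn a}\,\frac{y(u)^2}{1+y(u)^2}.
\]
Sum over $u=(2j-1)a$ for $j\in[d]$. The left side telescopes to zero, since $Z$ has period $2\KK$. Thus $\sum_j\sin^2\theta_j=d\zeta_m(k)$. This also shows that $\zeta_m>0$ and that $\zeta_m$ has exact order $k^2$ as $k\to0$.

Finally, $\zeta_m=Z(a)\sn(\KK-a)/\sn a$. As $k\to1$, both $a$ and $\KK-a$ diverge, and both $\sn$ factors tend to one. The two integrals in $Z(a)=\int_0^a\dn^2u\,du-(m/d)\int_0^{\KK}\dn^2u\,du$ also tend to one. Hence $\zeta_m\to1-m/d$.

\subsection{The trace polynomial}

For any planar system, define
\[
L_j(z)=E_j+z(I-E_j),\qquad B(z)=L_d(z)\cdots L_1(z),\qquad F(z)=z^{-d}B(z)^\top B(z).
\]
Then $\det F=1$ and $F(1/z)=F(z)^{-1}$. It follows that $\frac12\tr F(z)=p(x)$, where $x=(z+z^{-1})/2$ and $p$ is a real polynomial of degree at most $d$. Put $s=\|\sum_j(2E_j-I)\|=2\|\sum_jE_j\|-d$. We use four properties of $p$.

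\begin{enumerate}
\item[(i)] We have $|p|\leq1$ on $[-1,1]$ and $p(\pm1)=(\pm1)^d$. Indeed, $F(z)$ is unitary for $|z|=1$, and $F(\pm1)=(\pm1)^dI$.
\item[(ii)] For real $z\neq0$, we have $(\operatorname{sgn}z)^dp(x)=(\xi+\xi^{-1})/2$ with $\xi=|z|^{-d}\|B(z)\|^2\geq1$. In particular, $p\geq1$ on $[1,\infty)$ and $(-1)^dp\geq1$ on $(-\infty,-1]$.
\item[(iii)] The coefficient of $x^d$ is $2^{d-1}\|E_d\cdots E_1\|^2$. This follows from (ii) as $z\to0$.
\item[(iv)] We have $p'(1)=s^2$. Indeed, $e^{-\tau/2}L_j(e^\tau)=\exp\{-\tau(2E_j-I)/2\}$, so $\frac12\tr F(e^\tau)=1+s^2\tau^2/2+O(\tau^3)$.
\end{enumerate}

\begin{lemma}\label{lem:nodes}
Let $p_*$ be the polynomial of the elliptic system of mode $m\in\{1,d-1\}$. There are real points $x_j$, indexed by $j\in[d-1]\setminus\{m\}$ and strictly decreasing in $j$, such that $p_*(x_j)=(-1)^j$ and $p_*'(x_j)=0$. They depend continuously on $k\in[0,1)$ and equal $\cos(j\pi/d)$ at $k=0$.
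\end{lemma}

\begin{proof}
Let $v_j=(\cos\theta_j,\sin\theta_j)^\top$ and $t_j=\tan\Delta_j$. For $0\leq j\leq d$, set
\[
N_j=\frac{v_jv_{j+1}^\top}{\cos\Delta_j},\qquad M_j=(z^{-1}-1)N_j+(z-1)N_j^\top+\mu R.
\]
In the basis $(v_j,v_j^\perp)$ we have $L_j=\diag(1,z)$, and \eqref{eq:pendulum} gives
\[
M_j=\begin{pmatrix}*&t_j/z-t_{j-1}\\ zt_j-t_{j-1}&*\end{pmatrix},\qquad
M_{j-1}=\begin{pmatrix}*&t_j-zt_{j-1}\\ t_j-t_{j-1}/z&*\end{pmatrix},
\]
with the same diagonal in both matrices. Hence $M_jL_j=L_jM_{j-1}$, and so $M_dB=BM_0$. Both $M_0$ and $M_d$ are symmetric because $\Delta_0=\Delta_d=0$. Therefore $F$ commutes with $M_0$, and with its traceless part
\[
M=(x-1)(2E_1-I)+\mu R.
\]
This matrix satisfies $M^2=h(x)I$, where $h(x)=(x-1+\mu\cos2\theta_1)^2+\mu^2\sin^22\theta_1$.

Let $k>0$, so that $0<\theta_1<\pi/2$. In the standard basis, $M_{11}-M_{12}\cot2\theta_1=\mu>0$. Thus $M$ is not scalar, and $F=p_*I+gM$ with $g=(F_{11}-p_*-F_{12}\cot2\theta_1)/\mu$. This is a real Laurent polynomial in $z$. The relation $F(1/z)=F(z)^{-1}$ gives $g(1/z)=-g(z)$, so $g=\frac12(z-z^{-1})V(x)$ for a real polynomial $V$. Taking determinants yields
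\[
p_*(x)^2-1=(x^2-1)V(x)^2h(x).
\]

By (iii), $V$ has degree exactly $d-2$, and its zeros vary continuously with $k$. At $k=0$, $p_*$ is the Chebyshev polynomial $T_d$ and $h(x)=\{x-\cos(m\pi/d)\}^2$. The zeros of $V$ therefore start at $\cos(j\pi/d)$, $j\in[d-1]\setminus\{m\}$, where $T_d=(-1)^j$. They stay real as long as they are simple, and the value $p_*=\pm1$ at each one stays constant. Since $m\in\{1,d-1\}$, neighboring zeros carry opposite values and cannot collide. Each is a multiple zero of $p_*^2-1$, and hence a zero of $p_*'$.
\end{proof}

\subsection{Extremality}

\begin{proof}[Proof of Proposition~\ref{prop:planar}]
Let $p$ and $s$ belong to an arbitrary planar system. The elliptic system has $s_*=d|1-2\zeta_m(k)|$.

(a) Take $m=d-1$ and suppose $s\geq s_*$. Adjoin $x_0=1$ to the points of Lemma~\ref{lem:nodes}. By (ii), $x_0>x_1>\cdots>x_{d-2}$. The polynomial $Q=(p-p_*)/(x^2-1)$ has degree at most $d-2$, and $Q(1)=(s^2-s_*^2)/2$.

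We claim that $(-1)^jQ(x_j)\geq0$ for all $j$. For $|x_j|<1$ this follows from (i). If $x_j\leq-1$, then (ii) forces $(-1)^j=(-1)^d$, and it proves the claim when $x_j<-1$. If $x_j=-1$, then $Q(-1)=-p'(-1)/2$, and $(-1)^dp'(-1)\leq0$ by (i).

By Lagrange interpolation, the coefficient of $x^{d-2}$ in $Q$ is $\sum_jQ(x_j)/\prod_{i\neq j}(x_j-x_i)$. Every term is nonnegative, and the first is positive if $s>s_*$. Thus (iii) gives $\|E_d\cdots E_1\|\geq\rho(k)$, strictly if $s>s_*$.

A system of $d-1$ equal lines and one perpendicular line has $s=d-2$ and product zero. Hence $s_*>d-2$ for all $k$. Continuity from $k=0$ gives $\zeta_{d-1}(k)<1/d$, and (a) follows.

(b) Take $m=1$ and the smallest $k$ with $\zeta_1(k)=\zeta$. The hypothesis says that $s\leq s_*$. Adjoin $x_1=1$ and $x_d=-1$ to the points of Lemma~\ref{lem:nodes}. If $d\geq3$, then $x_{d-1}>-1$ by (ii). Also $x_2$ cannot reach $1$ while the modulus increases to $k$, since (iv) would then force $\zeta_1=1/2$. Thus $x_1>\cdots>x_d$.

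The polynomial $Q=(p_*-p)/(x-1)$ has degree at most $d-1$. By (i) and (iv), $(-1)^{j-1}Q(x_j)\geq0$ for all $j\in[d]$. For $x<-1$, every term of its Lagrange expansion is therefore zero or has sign $(-1)^{d-1}$. It follows that $(-1)^dp(x)\leq(-1)^dp_*(x)$. Property (ii) with $z=-\lambda$ proves (b) for $\lambda>0$, and continuity gives the case $\lambda=0$.
\end{proof}

The same nodes give \eqref{eq:slope}. Let $k\to0$ in mode $1$. The angles are $O(k)$ and $p_*$ is unchanged when they all change sign, so $p_*-T_d=O(k^2)$ coefficientwise. Thus $x_j=\cos(j\pi/d)+O(k^2)$ and $T_d(x_j)-p_*(x_j)=O(k^4)$ for $j\geq2$. Also $(T_d-p_*)'(1)=4d^2\zeta(1-\zeta)$. Interpolation gives
\[
T_d(x)-p_*(x)=2\zeta\Bigl(1-\cos\frac\pi d\Bigr)\frac{(x^2-1)T_d'(x)}{x-\cos(\pi/d)}+O(\zeta^2).
\]
For $\lambda=e^{-\tau}$, evaluate at $x=-\cosh\tau$, where $|p_*|=\cosh\{d\tau+2\log(1-\Psi_\lambda)\}$ by (ii). This yields \eqref{eq:slope}. For $\lambda=0$, compare leading coefficients instead.

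\section{Construction of the targets}\label{app:target}

We prove Proposition~\ref{prop:realize}. The construction combines additive secret sharing with a continuous analogue of small-bias distributions \cite{NN}.

\subsection{The target and its updates}

Fix $\varepsilon>0$. Let $\mathbb G=(\R/\mathbb Z)^2$, and let $\iota:\R^n\to\R/\mathbb Z$ be a Borel injection. Take $W\sim N(0,I_n)$ and independent uniform variables $U_1,\ldots,U_d$ on $[0,1)$. For a large constant $L$, put
\[
Y_j=\bigl(U_j,\ \iota(E_jW)+LU_j^2\bigr)\in\mathbb G.
\]
Then $Y_j$ generates the same $\sigma$-algebra as $(E_jW,U_j)$. For integers $a,b$, the integral $\int_0^1e^{2\pi i(au+bLu^2)}du$ vanishes if $b=0\neq a$. By van der Corput's lemma it is $O(L^{-1/2})$ uniformly over $a$ and $b\neq0$. We can therefore choose $L$ so that
\begin{equation}\label{eq:bias}
|\mathbb E\{\chi(Y_j)\mid W\}|\leq\varepsilon\qquad\text{for every nontrivial character }\chi\text{ of }\mathbb G.
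\end{equation}

Given $(W,U)$, and independently for each $j$, draw $(S_{ji})_{i\neq j}\in\mathbb G^{d-1}$ uniformly subject to $\sum_{i\neq j}S_{ji}=Y_j$. Define block $i$ as $X_i=(S_{ji})_{j\neq i}$, and let $\Pi$ be the law of $X$. Since the ranges of the $E_j$ span $\R^n$, the state $X$ determines $(W,U)$.

The blocks $X_{-i}$ contain all the shares of $Y_i$. They miss one share of every other $Y_j$, and the remaining shares of these variables are independent uniform noise. Hence the law of $(W,U)$ given $X_{-i}$ is its law given $Y_i$. The missing block is recovered from
\begin{equation}\label{eq:recover}
S_{ji}=Y_j-\sum_{l\neq i,j}S_{jl},\qquad j\neq i.
\end{equation}

The update $K_i$ replaces $W$ by $A_iW+\sqrt{1-\lambda^2}\,(I-E_i)W'$, where $W'$ is a fresh standard Gaussian vector. It also redraws $U_j$ for $j\neq i$, and then recomputes $X_i$ from \eqref{eq:recover}. Given $X_{-i}$, this is a Gaussian autoregression with coefficient $-\lambda$ combined with independent resampling. It is therefore reversible, with $\|K_i-P_i\|\leq\lambda$. The target does not depend on $\lambda$, and $\lambda=0$ gives $K_i=P_i$.

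On functions of $(W,U)$, the update acts as $\Gamma_iT_i$. Here $\Gamma_i$ is the Gaussian kernel acting on $W$, and $T_i=\mathbb E(\cdot\mid W,U_i)$ commutes with it.

\subsection{The spectral decomposition}

Complexify $L^2(\Pi)$, which leaves operator norms unchanged. For an array of characters $\chi=(\chi_{ji})_{j\neq i}$, let $\mathcal H_\chi$ consist of the functions $\phi(W,U)\prod_{j\neq i}\chi_{ji}(S_{ji})$ with $\phi$ square-integrable. Two arrays give the same space if their ratio is constant along each row $j$, and they give orthogonal spaces otherwise. These spaces span $L^2(\Pi)$. By \eqref{eq:recover}, $K_i$ preserves $\mathcal H_\chi$ and acts on $\phi$ as
\[
\overline V_i\,\Gamma_iT_i\,V_i,\qquad V_i=\prod_{j:\,j\neq i}\chi_{ji}(Y_j).
\]
We claim that on the orthogonal complement of the functions of $W$,
\begin{equation}\label{eq:rest}
\Bigl\|\sum_iK_i\Bigr\|\leq d-1+\varepsilon,\qquad\|K_d\cdots K_1\|\leq\varepsilon.
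\end{equation}

If all rows of $\chi$ are constant, then $\mathcal H_\chi=L^2(W,U)$. On the complement of the functions of $W$ in this space, the $T_i$ are mutually orthogonal projections. Thus $\|\sum_iK_i\|\leq1$ and $K_2K_1=0$ there.

Otherwise some row $j$ has $\chi_{ji}\neq\chi_{jl}$, where $i<l$ are consecutive in $[d]\setminus\{j\}$. The function $V_l\overline V_iT_i\phi$ depends on $U_j$ only through the factor $(\chi_{jl}\overline\chi_{ji})(Y_j)$. Since $T_l$ integrates out $U_j$, \eqref{eq:bias} gives $\|T_lV_l\overline V_iT_i\|\leq\varepsilon$. Thus $K_i$ and $K_l$ are self-adjoint contractions supported on the ranges of two projections whose product has norm at most $\varepsilon$. It follows that $\|K_i+K_l\|\leq1+\varepsilon$ and $\|K_lK_i\|\leq\varepsilon$. This proves the first bound in \eqref{eq:rest}, and the second when $l=i+1$.

The remaining case is $(i,l)=(j-1,j+1)$. The intervening operator $\overline V_j\Gamma_jT_jV_j$ is a contraction that commutes with multiplication by functions of $Y_j$. It also preserves the class of functions that do not depend on $U_j$. The same application of \eqref{eq:bias} therefore gives $\|K_lK_jK_i\|\leq\varepsilon$, which completes the proof of \eqref{eq:rest}.

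On centered functions of $W$, the Hermite expansion identifies $\Gamma_i$ with $\bigoplus_{\ell\geq1}A_i^{\otimes\ell}$ acting on symmetric tensors \cite[Chapter~4]{Janson}. The product of the updates has norm $\|A_d\cdots A_1\|$ on this space. The sum of the Gibbs updates has norm $\|\sum_iE_i\|$, because $0\preceq E_i^{\otimes\ell}\preceq E_i\otimes I$. Under the additional hypothesis of the proposition, the sum of the $K_i$ has norm $\|\sum_iA_i\|$. The bounds \eqref{eq:rest} also hold for the $P_i$, by taking $\lambda=0$. For small $\varepsilon$, the norms on functions of $W$ exceed those bounds, and so they determine the gaps. This proves Proposition~\ref{prop:realize}.

\end{document}
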